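\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}_0}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pat}[1]{\langle #1\rangle}

\title{Conditional specifications for count fields without the Markov property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract}: Spatial count models and dependency networks describe each count given its neighbours. Their compatibility is usually judged after adding the Markov property, which the standard estimating equations do not use. We study compatibility without this addition, for fields with bounded means. On a lattice with no triangle of neighbours, take any positive regression function that is symmetric under reflection and whose slopes at infinity along the coordinate axes sum to less than one. We show that it is the conditional expectation, given the neighbours, of a stationary, finitely dependent count field with all exponential moments. For a class of sublinear functions, one may condition on all other sites except the second neighbours. Poisson conditionals behave in the opposite way: on any undirected graph of bounded degree, if the intensities are positive and grow at most like a power smaller than one, none of them can be strictly increasing. We also exclude stationary solutions of the linear Poisson model on an explicit range of symmetric coefficients. Finally, the multilateral integer autoregression with Poisson innovations and symmetric coefficients summing to less than one has a stationary solution on every triangle-free lattice. On the other lattices it has none when the coefficients are positive and small.

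\section{Introduction}

We consider counts $X_v$ indexed by the sites of a graph, and ask whether a joint distribution exists when each $X_v$ is specified conditionally on the vector $X_{N(v)}$ of its neighbours. Three specifications are in common use. The first is the conditional Poisson model
\begin{equation}\label{pois}
X_v\mid X_{N(v)}\sim Pois\big(m_v(X_{N(v)})\big).
\end{equation}
The function $m_v$ is linear in \cite{glaser}, log-linear in \cite{besag} and \cite{allen}, and learned from the data in Poisson dependency networks \citep{hadiji}, which follow \cite{heckerman}. The second is the multilateral integer autoregressive (INAR) model of \cite{karlis}, which we take with Poisson innovations and read as a conditional distribution:
\begin{equation}\label{inar}
X_v\mid X_{N(v)}=_{(d)}\sum_{u\in N(v)}Bin(X_u,a_{vu})+Pois(b_v),
\end{equation}
where the summands are independent. The survey of \citet[Remark 4.1]{survey} lists the existence of this field among the unanswered questions. The third is the semi-parametric model
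\begin{equation}\label{mean}
\E[X_v\mid X_{N(v)}]=m_v(X_{N(v)}).
\end{equation}

The classical theory replaces $X_{N(v)}$, to the right of the bar, by all the other variables. For \eqref{pois} and \eqref{inar} this adds the Markov property, and brings in the algebraic identities of \cite{brook} and of the Hammersley--Clifford theorem [see \cite{arnold} for a review]. In particular, Poisson conditionals allow only competitive interactions \citep{besag}, unless the counts are capped \citep{kaiser}. Within this framework, \cite{lusun} show that the linear Poisson model is incompatible, and that the INAR model does not extend from two to three mutually dependent variables. They recommend specifying the conditional expectations only, give partial existence results in the linear case, and leave the nonlinear case open. Linear regressions on all the other sites also define the harnesses of \cite{hammersley}; see \cite{bryc}. On trees, \cite{cote} build Markov fields with Poisson margins by thinning along the edges.

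The Markov property is, however, an extra assumption. Least squares and Poisson pseudo-likelihood estimating equations are unbiased as soon as \eqref{mean} holds as written. Without the extra assumption, the conditionals at two adjacent sites concern different sets of variables, and the classical identities are no longer available. \cite{gelman} discuss when such families of conditionals determine a distribution. We are not aware of earlier existence results for \eqref{pois}--\eqref{mean} in this sense on a lattice. Our findings are as follows.

\noindent $i)$ On a triangle-free lattice, such as $\ZZ^d$ with nearest neighbours, \emph{the regression function in \eqref{mean} can be chosen almost freely}. Every positive function that is symmetric under reflection and satisfies one growth condition along the axes has a stationary, light-tailed, finitely dependent solution (Theorem \ref{exist}). For linear functions, both conditions are necessary if every configuration of a site and its neighbours is to have positive probability.

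\noindent $ii)$ These solutions are abundant. Among reflection-invariant stationary fields that are bounded by the limiting values of the regression function along the axes, the limits of solutions are characterized by a single inequality. This characterization holds for all admissible regression functions if and only if the lattice is triangle-free (Theorem \ref{closure}).

\noindent $iii)$ \emph{Besag's obstruction to cooperative Poisson conditionals does not need the Markov property} when the intensities grow at most like a power smaller than one. On any graph of bounded degree, no intensity in \eqref{pois} can then be strictly increasing (Theorem \ref{sublinear}). The stationary linear Poisson model with symmetric coefficients is also incompatible on an explicit range (Theorem \ref{linear}).

\noindent $iv)$ The INAR model with symmetric coefficients summing to less than one has a stationary solution for the rook and bishop neighbourhoods. For the queen neighbourhood it has none when the coefficients are positive and sum to less than $1/8$ (Theorem \ref{thminar}).

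Section 2 fixes the notation and treats the INAR model. Section 3 is devoted to the conditional expectation model, and Section 4 to the conditional Poisson model. Section 5 discusses the consequences and what remains open. The longer proofs are in the Appendix.

\section{Preliminaries: solutions of model \eqref{inar}}

Graphs are undirected, finite or countable, without loops or isolated sites, and have degrees at most $D$. A \emph{solution} of a model is a family of $\NN$-valued variables with $\sup_v\E X_v<\infty$ that satisfies it at every site. A field is \emph{$r$-dependent} if its restrictions to two sets at graph distance larger than $r$ are independent.

By a \emph{lattice} we mean $\ZZ^d$ with $N(v)=v+N$, where $N=-N$ is a set of $D$ non-zero vectors. It is triangle-free if $p-q\notin N$ for all $p,q\in N$. In the plane, the rook neighbourhood $\{(\pm1,0),(0,\pm1)\}$ and the bishop neighbourhood $\{(\pm1,\pm1)\}$ are triangle-free, while their union, the queen neighbourhood, is not. On a lattice all specifications are translation invariant. Thus $m_v=m$ is a function of the \emph{pattern} $(X_{v+u})_{u\in N}\in\NN^N$, and in the linear case
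\begin{equation}\label{lin}
m(\xi)=b+\sum_{u\in N}a_u\xi_u,\qquad b>0,\quad a_u\ge0,\quad \rho:=\sum_{u\in N}a_u .
\end{equation}
A lattice field is \emph{finitely dependent} if its restrictions to sets farther apart than some fixed Euclidean distance are independent. We call it \emph{regular} if it is stationary, if $\E e^{tX_0}<\infty$ for all $t$, and if $(X_0,X_N)$ takes every value with positive probability. The last property ensures that the whole function $m$ is identified.

The following elementary inequality will be used twice.

\begin{lm}\label{tail}
Let $X$ be a stationary solution of \eqref{mean} with $m$ given by \eqref{lin}, and put $T_k=\E[X_0;X_0\ge k]$. Then
$$\E[X_u;X_0\ge k]\le b\,\PP(X_0\ge k)+\rho T_k,\qquad u\in N .$$
\end{lm}
\begin{proof}
The origin is a neighbour of $u$, so the left side equals $b\,\PP(X_0\ge k)+\sum_wa_w\E[X_{u+w};X_0\ge k]$. For every site $v$, we have $\E[X_v;X_0\ge k]\le \E(X_v-k)^++k\PP(X_0\ge k)=T_k$.
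\end{proof}

\begin{thm}\label{thminar}
$i)$ Let the graph be triangle-free, with $b_v>0$ and $a_{vu}\ge0$. Suppose that a bounded positive family $(\mu_v)$ satisfies
$$\mu_v=b_v+\sum_{u\in N(v)}a_{vu}\mu_u,\qquad a_{vu}\mu_u=a_{uv}\mu_v .$$
Then \eqref{inar} has a $1$-dependent solution with $X_v\sim Pois(\mu_v)$. On a triangle-free lattice, this gives a regular solution whenever $a_u=a_{-u}$ and $\rho<1$.

\noindent $ii)$ On a lattice with a triangle, let $b>0$ and all $a_u>0$. Then no stationary solution of \eqref{inar} has exponential moments of all orders. If $D\rho<1$, there is no stationary solution at all.
\end{thm}

\begin{proof}
$i)$ Take independent variables $Z_v\sim Pois(b_v)$ on the sites and $Z_{uv}=Z_{vu}\sim Pois(a_{vu}\mu_u)$ on the edges, and put
$$X_v=Z_v+\sum_{u\in N(v)}Z_{uv}.$$
This field is $1$-dependent and $X_v\sim Pois(\mu_v)$. No two neighbours of $v$ are adjacent, so the $X_u$, $u\in N(v)$, are sums over disjoint sets of variables. Given these sums, the $Z_{uv}$ are independent $Bin(X_u,a_{vu})$ variables, and are independent of $Z_v$. On a lattice, take $\mu_v=b/(1-\rho)$.

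$ii)$ Let $p,q,p-q\in N$, $\alpha=\min_ua_u$ and $G(z)=\E z^{X_0}$. For $z>\alpha^{-3}$, we apply \eqref{inar} first at $0$ and then at $q$:
$$G(z)\ge\E\big[(\alpha z)^{X_p}(\alpha z)^{X_q}\big]\ge\E\big[(\alpha z)^{X_p}(\alpha^2z)^{X_p}\big]=G(\alpha^3z^2).$$
Since $\alpha^3z^2>z$ and $X_0$ is not identically zero, $G(z)=\infty$.

Now let $D\rho<1$. The binomial terms in \eqref{inar} add up to at most $\sum_uX_u$, and a $Pois(b)$ variable $\epsilon$ satisfies $\E[\epsilon f(\epsilon)]=b\,\E f(\epsilon+1)$. Together with Lemma \ref{tail}, this gives
$$T_{k+1}\le\sum_{u\in N}\E[X_u;X_0\ge k+1]+b\,\PP(X_0\ge k)\le D\rho\,T_{k+1}+(D+1)b\,\PP(X_0\ge k).$$
Hence $(k+1)\PP(X_0\ge k+1)\le C\,\PP(X_0\ge k)$ for a constant $C$. So $G$ is finite everywhere, a contradiction.
\end{proof}

\begin{rem}
The field in part $i)$ is a multivariate Poisson reduction, related to the moving average fields of \cite{inma}. \citet[Example 6]{lusun} consider the same construction on a triangle, and show that its conditional expectations are nonlinear there.
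\end{rem}

If only the conditional expectations are prescribed, the intercepts become free.

\begin{cor}\label{finite}
On a finite triangle-free graph, let the non-negative matrix $A=(a_{vu})$ vanish off the edges, have spectral radius less than one, and satisfy $a_{vu}s_u=a_{uv}s_v$ for some positive $(s_v)$. Then for all $b_v>0$, model \eqref{mean} with $m_v(\xi)=b_v+\sum_ua_{vu}\xi_u$ has a solution with all exponential moments.
\end{cor}
\begin{proof}
For positive integers $k_v$ and $t>0$, put $\mu_v=ts_v/k_v$, and suppose that $b=(I-A)\mu$ is positive. Theorem \ref{thminar} applies to the coefficients $a_{vu}k_u/k_v$, the intercepts $b_v/k_v$ and the means $\mu_v/k_v$. Multiplying the count at $v$ by $k_v$ gives a solution for $(A,b)$. The vectors $b$ obtained in this way form a dense cone in the open positive orthant. A sum of independent solutions is a solution for the sum of the intercepts, and a convex set that is dense in an open set contains it.
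\end{proof}

For a single edge, the corollary gives counts with $\E[X\mid Y]=cY+d$ and $\E[Y\mid X]=aX+b$ whenever $a,b,c,d>0$ and $ac<1$, as asked in Section 5.3 of \cite{lusun}.

\section{Solutions to the conditional expectation model}

In this section we work on a lattice, and $m:\NN^N\to(0,\infty)$ is arbitrary. We write $|\xi|=\sum_u\xi_u$, we let $e_u$ be the pattern with a single $1$ at $u$, and we define the reflected pattern by $\check\xi_u=\xi_{-u}$. The function $m$ is \emph{symmetric} if $m(\check\xi)=m(\xi)$ for all $\xi$.

\subsection{Existence}

\begin{thm}\label{exist}
Let the lattice be triangle-free and let $m$ be symmetric.

\noindent $i)$ Model \eqref{mean} has a regular, finitely dependent solution if
\begin{equation}\label{growth}
\liminf_{K\to\infty}\frac1K\sum_{u\in N}m(Ke_u)<1 .
\end{equation}

\noindent $ii)$ Suppose that $\inf m>0$, that $m(\xi)=o(|\xi|)$ as $|\xi|\to\infty$, and that for some function $\omega(j)=o(j)$,
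\begin{equation}\label{ratio}
m(\xi+je_u)\le\omega(j)\,m(\xi)\qquad\text{whenever }\xi_u=0,\ j\ge1 .
\end{equation}
Then there is a regular, $1$-dependent solution. With $\mathrm{dist}$ the graph distance, it satisfies
$$\E\big[X_v\mid X_w,\ \mathrm{dist}(v,w)\notin\{0,2\}\big]=m(X_{N(v)}).$$
\end{thm}
\begin{proof}
Part $i)$ is the case $L=0$ of Theorem \ref{closure} $ii)$ below. For part $ii)$, see Appendix \ref{appone}.
\end{proof}

In part $i)$, nothing but positivity and symmetry is asked of $m$ on patterns with two or more non-zero entries. It need not be additive or monotone, and may grow arbitrarily fast there.

\begin{exm}
Let $a_u=a_{-u}$ be real. Part $i)$ covers the softplus function $m(\xi)=\log(1+e^{b+\sum a_u\xi_u})$ whenever the positive coefficients sum to less than one. It also covers $m(\xi)=b\prod_u(1+\xi_u)^{a_u}$, $b>0$, whenever each $a_u<1$. Part $ii)$ covers the latter function when $a_u\ge0$ and $\sum a_u<1$. It also covers every symmetric function bounded away from $0$ and $\infty$, such as a symmetrized ensemble of regression trees with positive values.
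\end{exm}

\begin{rem}
For the rook neighbourhood, colour the sites as a chessboard. Part $ii)$ gives the conditional expectation of each black count given all the white counts, and conversely. It therefore solves a full conditional specification of the means for these two blocks, which are the blocks of Besag's coding method.
\end{rem}

\begin{rem}[The hypotheses are necessary for linear functions]
Suppose that $m$ is given by \eqref{lin} and that there is a regular solution, with autocovariance $\gamma$. Taking expectations gives $\rho<1$, which is \eqref{growth}. Moreover $\gamma(u)=\sum_wa_w\gamma(u-w)$ for $u\in N$. Put $c_u=a_u-a_{-u}$. Since $\gamma$ is even and $c$ is odd,
$$\mathrm{Var}\Big(\sum_uc_uX_u\Big)=2\sum_{u,w}c_ua_w\gamma(u-w)=2\sum_uc_u\gamma(u)=0 .$$
All patterns have positive probability, so $c=0$ and $m$ is symmetric.
\end{rem}

\subsection{Characterization of the limits of solutions}

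We now describe how large the set of solutions is. For an integer $L\ge0$, consider the following condition: there is $\kappa>0$ such that, for infinitely many $K$,
\begin{equation}\label{CL}
\min_{u\in N}m(Ke_u)\ge L,\qquad\sum_{u\in N}m(Ke_u)\le(1-\kappa)K .
\end{equation}
For $L=0$ this is \eqref{growth}. If $m$ tends to infinity along every axis, then \eqref{growth} implies \eqref{CL} for every $L$.

\begin{thm}\label{closure}
Let $m$ be symmetric and satisfy \eqref{CL}. Let $Y$ be a stationary field with values in $\{0,\dots,L\}$, such that $(Y_{-v})$ has the same law as $(Y_v)$.

\noindent $i)$ If $Y$ is a limit in distribution of solutions of \eqref{mean}, then
\begin{equation}\label{sub}
\E[Y_0\mid Y_N]\le m(Y_N).
\end{equation}

\noindent $ii)$ Conversely, let the lattice be triangle-free and let \eqref{sub} hold. For every $\varepsilon>0$ there is a regular solution $X$, defined jointly with $Y$, such that $\PP(X_v\ne Y_v)<\varepsilon$ for all $v$. It is finitely dependent if $Y$ is.

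\noindent $iii)$ On every lattice with a triangle, there are a bounded $m$ and an i.i.d.\ field $Y$ as above, with $L=1$, such that \eqref{sub} holds but $Y$ is not a limit of solutions.
\end{thm}
\begin{proof}
See Appendix \ref{apptwo}.
\end{proof}

The idea of part $ii)$ is that a conditional mean that is too small can be raised by a large value $K$ occurring with probability of order $1/K$. The neighbours of this value then need a correction of their own. We stop the resulting cascade with pairs of adjacent values $K$, each of which corrects the other. Symmetry makes the two ends of a pair need the same correction, and the absence of triangles means that no third site sees both ends.

\section{Incompatibility of the conditional Poisson model}

\subsection{The nonlinear case}

The next theorem holds on any graph, and needs neither stationarity nor symmetry of the intensities.

\begin{thm}\label{sublinear}
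Suppose that $0<m_v(\xi)\le C(1+|\xi|)^\gamma$ for all $v$ and $\xi$, where $0<\gamma<1$. If \eqref{pois} has a solution, then:

\noindent $i)$ the variables $m_v(X_{N(v)})$ are almost surely bounded by a common constant;

\noindent $ii)$ there is no site $v$ at which $m_v$ is strictly increasing in each of its arguments.
\end{thm}
\begin{proof}
See Appendix \ref{appthree}.
\end{proof}

\begin{exm}
On the rook lattice, let $m(\xi)=b\prod_u(1+\xi_u)^{a}$ with $b>0$ and $0<a<1/4$. By Theorem \ref{exist}, $m$ is the conditional mean of a regular field, even given all the sites of the other colour. By Theorem \ref{sublinear}, it is not the intensity of any solution of \eqref{pois}, although that model conditions on four sites only.
\end{exm}

\begin{rem}
Fast growth is easier to exclude. Let the intensities be positive, and suppose that for some edge $uv$ and some $T$, we have $m_v(\xi)\ge\xi_u+1$ when $\xi_u\ge T$, and likewise with $u$ and $v$ exchanged. Jensen's inequality gives $\E(X_v-T)^+\ge\E(X_u-T)^++\PP(X_u\ge T)$. Adding the exchanged inequality shows that $X_u$ is bounded, which \eqref{pois} forbids. This covers log-linear intensities whose coefficients are non-negative, and positive in both directions on some edge.
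\end{rem}

\subsection{The linear case}

\begin{thm}\label{linear}
On any lattice, let $m$ be given by \eqref{lin}, with $a_u=a_{-u}$ and $a=\max_ua_u>0$. If
\begin{equation}\label{range}
\rho^2<a\,e^{1+a},
\end{equation}
then \eqref{pois} has no stationary solution.
\end{thm}
\begin{proof}
See Appendix \ref{appfour}.
\end{proof}

A stationary solution requires $\rho<1$ in any case. On $\ZZ$ with nearest neighbours, \eqref{range} holds for all $0<\rho<1$, so only the independent case is compatible. On the rook lattice we have $a\ge\rho/4$, and \eqref{range} holds for all $0<\rho\le4/5$.

\section{Conclusion}

We have examined conditional specifications of count fields when the conditioning is on the neighbours only. The results support the recommendation of \cite{lusun} to specify conditional expectations, and extend it to nonlinear models on infinite lattices. On a triangle-free lattice, any positive symmetric regression function satisfying \eqref{growth} is exactly correct for some stationary field with light tails and finite range of dependence. Adding the Poisson assumption to a cooperative model destroys all solutions in the cases of Section 4, whereas the INAR model with Poisson innovations and symmetric coefficients is valid on the rook lattice.

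These results have limits. The solutions of Section 3 use rare large counts, and we have no useful bound on their variance. They are in general not Markov fields, and neither are the solutions of Theorem \ref{thminar}, so our results do not justify simulation by a Gibbs sampler. We have not settled the linear Poisson model outside the range \eqref{range}, the INAR model on lattices with triangles when $D\rho\ge1$, or whether Theorem \ref{exist} extends to such lattices.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{exist} $ii)$}\label{appone}

A \emph{configuration} is a finitely supported function $x:\ZZ^d\to\NN$. Its components are its restrictions to the connected components of its support. A \emph{star} is a set consisting of a site, its centre, and some of the neighbours of that site, its leaves. As there is no triangle, the centre is unique unless the star has exactly two sites. We write $\delta_w$ for the indicator of the site $w$, and $B(w)$ for the set of sites within graph distance $3$ of $w$.

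We shall prescribe the probabilities of non-zero values, and recover the others by inclusion--exclusion. This device appears in \cite{shearer} and \cite{kuna}, and the induction below is that of \cite{lll}.

\begin{lm}\label{realize}
Let $\phi\ge0$ be a translation invariant function on configurations, with $\phi(0)=1$. Suppose that $\phi$ is multiplicative over components, that it vanishes unless every component is supported by a star, and that
\begin{equation}\label{small}
\sum_{k\ge1}\phi(x+k\delta_w)\le\varepsilon_0\,\phi(x)\quad\text{whenever }x_w=0,\qquad\varepsilon_0=2^{-|B(0)|-1}.
\end{equation}
Then there is a stationary $1$-dependent field with $\PP(X=x\text{ on }\mathrm{supp}\,x)=\phi(x)$. For finite $W$ disjoint from $\mathrm{supp}\,x$, the probability that moreover $X=0$ on $W$ is at least $2^{-|W|}\phi(x)$.
\end{lm}

\begin{proof}
For such $W$, put $Z(x,W)=\sum_y(-1)^{|\mathrm{supp}\,y|}\phi(x+y)$, where $y$ runs over the configurations supported in $W$. The sum converges absolutely by \eqref{small}. For $w\notin W\cup\mathrm{supp}\,x$,
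\begin{equation}\label{rec}
Z(x,W\cup\{w\})=Z(x,W)-\sum_{k\ge1}Z(x+k\delta_w,W).
\end{equation}
We prove by induction on $|W|$ that, for all $x$ and $w$,
$$Z(x,W)\ge0,\qquad\sum_{k\ge1}Z(x+k\delta_w,W)\le\tfrac12Z(x,W).$$
For empty $W$ this follows from \eqref{small}. Assume it for all smaller sets. By \eqref{rec}, deleting a site from $W$, or from a subset of $W$, multiplies $Z$ by a factor between $1$ and $2$. In particular $Z(x,W)\ge0$.

Let $W'=W\setminus B(w)$, and let $y$ be supported in $W'$. If $\phi(x+y)>0$, the components of $x+y$ that contain a neighbour of $w$ are stars, so they lie in $B(w)$ and do not involve $y$. Hence $\sum_k\phi(x+y+k\delta_w)=q\,\phi(x+y)$, with $q\le\varepsilon_0$ independent of $y$. By \eqref{small}, this equality also holds when $\phi(x+y)=0$. Therefore
$$\sum_kZ(x+k\delta_w,W)\le\sum_kZ(x+k\delta_w,W')\le\varepsilon_0Z(x,W')\le\tfrac12Z(x,W),$$
which completes the induction.

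By \eqref{rec}, the numbers $Z(x,W)$ are consistent values for the probabilities that $X=x$ on $\mathrm{supp}\,x$ and $X=0$ on $W$. They define a stationary field. It is $1$-dependent because $\phi$ is multiplicative.
\end{proof}

We now construct $\phi$. We may assume $\omega\ge1$. Let $K$ be a large integer. The terms $o(1)$ tend to zero as $K\to\infty$, uniformly in all other variables.

\paragraph{The marginal distribution.} For $0\le t\le2m(0)/K$, put $\pi(j)=e^{-Kj^2}+t\ind_{\{j=K\}}$ for $j\ge1$, and give the remaining mass to $0$. Then $\eta:=\sum_{j\ge1}\pi(j)\omega(j)=o(1)$. Let $\bar m(\xi)$ be the expectation of $m$ when the zero entries of $\xi$ are replaced by independent draws from $\pi$. This function is symmetric. By \eqref{ratio},
$$\pi(0)^Dm(\xi)\le\bar m(\xi)\le(1+\eta)^Dm(\xi),$$
so $\bar m=(1+o(1))m$. The mean $\mu$ of $\pi$ is $o(1)$ at $t=0$, and at least $2m(0)$ at the other endpoint. By continuity we can fix $t$ so that $\mu=\bar m(0)$. Then $K\pi(K)=m(0)+o(1)$.

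\paragraph{The centre of a star.} Put
$$c=\frac{\inf m}{2m(0)},\qquad\tilde m=\bar m-c\mu,\qquad h(\xi)=\max\{K,\max_u\xi_u\}.$$
For large $K$ we have $m/3\le\tilde m\le2m$. Since $m$ is sublinear, $m(\xi)/h(\xi)=o(1)$. For $k\ge1$, define $r(k\mid0)=\pi(k)$, and
$$r(k\mid\xi)=c\pi(k)+\frac{\tilde m(\xi)}{k}\ind_{\{k=h(\xi)\}}$$
for all non-zero $\xi$ not of the form $Ke_u$. For the remaining patterns, put $r(k\mid Ke_u)=c\pi(k)+s_u(k)$, where $s_u(k)=0$ for $k>K$ and
$$s_u(k)=\frac{\pi(k)\tilde m(ke_u)}{K\pi(K)}\quad(k<K),\qquad Ks_u(K)=\tilde m(Ke_u)-\sum_{1\le k<K}ks_u(k).$$
The last sum is $o(1)$. Thus for large $K$ and all $\xi\ne0$,
\begin{equation}\label{lower}
r(k\mid\xi)\ge c\pi(k),\qquad r(h(\xi)\mid\xi)\ge\frac{m(\xi)}{4h(\xi)}.
\end{equation}
The definitions and the symmetry of $\tilde m$ give, for all $\xi$ and all $j,k\ge1$,
\begin{equation}\label{three}
\sum_{k\ge1}kr(k\mid\xi)=\bar m(\xi),\qquad\sum_{k\ge1}r(k\mid\xi)=o(1),\qquad\pi(j)r(k\mid je_u)=\pi(k)r(j\mid ke_{-u}).
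\end{equation}
We also have, for $\xi\ne0$ and $\xi_u=0$,
\begin{equation}\label{leaf}
\sum_{j\ge1}\pi(j)\,r(k\mid\xi+je_u)=o(1)\,r(k\mid\xi).
\end{equation}
Indeed, the left side is $c\pi(k)(1-\pi(0))$ plus a second term. This term is zero if $k<h(\xi)$. It is at most $2\eta\,m(\xi)/k$ if $k=h(\xi)$. It equals $\pi(k)\tilde m(\xi+ke_u)/k=o(1)\pi(k)$ if $k>h(\xi)$. In each case \eqref{leaf} follows from \eqref{lower}.

\paragraph{The field.} To a star whose centre has value $k\ge1$ and pattern $\xi$, assign the weight
$$\phi=r(k\mid\xi)\prod_{u:\,\xi_u>0}\pi(\xi_u).$$
For stars with two sites this is unambiguous, by the last identity in \eqref{three}. Give weight zero to the other connected configurations, and extend $\phi$ multiplicatively.

To check \eqref{small}, consider the component of $w$ in $x+k\delta_w$. If it is not a star, the left side vanishes. If it is a star with centre $w$, use the second relation in \eqref{three}. Otherwise $w$ is one of at least two leaves, and \eqref{leaf} applies. Hence for large $K$, Lemma \ref{realize} gives a $1$-dependent field with margin $\pi$. It is regular, since all stars have positive weight.

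The neighbours of the origin are pairwise non-adjacent, so they are independent with law $\pi$. Let $A_\xi$ be the event that $X_u=\xi_u$ for all $u\in N$ with $\xi_u>0$. The first identity in \eqref{three} gives
$$\E[X_0;A_\xi]=\bar m(\xi)\PP(A_\xi)=\E[m(X_N);A_\xi].$$
These events, with the empty set, form a $\pi$-system that contains the whole space and generates $\sigma(X_N)$. Hence \eqref{mean} holds. Finally, $(X_0,X_N)$ is independent of the sites at distance at least $3$ from the origin, which proves the last assertion.\hfill$\square$

\subsection{Proof of Theorem \ref{closure}}\label{apptwo}

\paragraph{Part $i)$.} A solution satisfies $\E[X_0;X_N=\xi]=m(\xi)\PP(X_N=\xi)$ for every $\xi$. Pass to the limit with Fatou's lemma.

\paragraph{Part $ii)$: notation.} The \emph{defect} of a stationary field is the function
$$\Delta_X(\xi)=\E[X_0-m(\xi);X_N=\xi].$$
We need a field with zero defect, and \eqref{sub} says that $\Delta_Y\le0$. Let $\Xi_M=\{0,\dots,M\}^N$. Write $\pat{\xi}=\frac12(\ind_\xi+\ind_{\check\xi})$, and let $\mathcal V_M$ be the span of the $\pat\xi$, $\xi\in\Xi_M$. Thus $\mathcal V_M$ consists of the symmetric functions supported in $\Xi_M$.

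The \emph{cluster} $[k,\xi]$ is the configuration equal to $k$ at the origin, to $\xi$ on $N$, and to zero elsewhere. The defect of a cluster $x$ is
\begin{equation}\label{defect}
\Delta_x=\sum_{v\in\ZZ^d}\Big\{\big(x_v-m(x_{N(v)})\big)\pat{x_{N(v)}}+m(0)\pat0\Big\}.
\end{equation}
Only finitely many terms are non-zero. Since $m$ is symmetric, $\Delta_x$ is the total effect of placing $x$ or its reflection, each with probability $1/2$, in a region of zeros. A \emph{mixture} is a finitely supported positive measure $\nu$ on clusters, which we write as a formal sum. Its mass is $|\nu|$ and its defect is $\Delta_\nu=\sum_x\nu(x)\Delta_x$.

In the cluster $[0,\xi]$, every site with a non-zero value has pattern $0$, because there is no triangle. Hence, for the mixture $\Sigma_M=\sum_{\xi\in\Xi_M}[0,\xi]$,
\begin{equation}\label{negative}
\Delta_{\Sigma_M}\in\mathcal V_M,\qquad\Delta_{\Sigma_M}<0\ \text{ on }\Xi_M\setminus\{0\}.
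\end{equation}
This lowers the defect. The next lemma raises it by an exactly prescribed amount.

\begin{lm}\label{raise}
(a) If $f\in\mathcal V_L$ is strictly positive on $\Xi_L$, there are mixtures of arbitrarily small mass with defect $f$.

\noindent (b) For any $M\ge1$, if $f\in\mathcal V_M$ is strictly positive on $\Xi_M\setminus\{0\}$, there is a mixture whose defect differs from $f$ by a multiple of $\pat0$.
\end{lm}

\begin{proof}
In case (a) put $M=L$. Let $K>M$ satisfy \eqref{CL}, and write $g_u=m(Ke_u)=g_{-u}$ and $g=\sum_ug_u$. Let $\xi\in\Xi_M$. In $[K,\xi]$, the site $u\in N$ has pattern $Ke_{-u}$, since it is adjacent to no other site of $N$. All other sites have patterns in $\Xi_M$ that do not depend on $K$. As $\pat{Ke_{-u}}=\pat{Ke_u}$,
$$\Delta_{[K,\xi]}=K\pat\xi+\sum_u(\xi_u-g_u)\pat{Ke_u}+\psi_\xi,$$
where $\psi_\xi\in\mathcal V_M$ does not depend on $K$, and $\psi_0$ is a multiple of $\pat0$. For $p\in N$, the sites $0$ and $p$ have no common neighbour, so
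$$\Delta_{[K,Ke_p]}=2K\pat{Ke_p}-2\sum_ug_u\pat{Ke_u}+2Dm(0)\pat0 .$$
Let $c\ge0$ be the least number such that $(1+c)g_u\ge\xi_u$ for all $u$, and put
$$T=\frac{(1+c)g-|\xi|}{2(K-g)},\qquad t_u=\frac{(1+c+2T)g_u-\xi_u}{2K}.$$
These numbers are non-negative and $\sum_ut_u=T$. In the defect of the mixture
$$\nu_{K,\xi}=\frac1K\Big([K,\xi]+c\,[K,0]+\sum_{p\in N}t_p\,[K,Ke_p]\Big),$$
the terms in $\pat{Ke_u}$ cancel, because $\xi_u-(1+c+2T)g_u+2Kt_u=0$. What remains is $\pat\xi+\psi_\xi/K$ plus a multiple of $\pat0$.

In case (a), \eqref{CL} gives $c=0$ and $T\le1/(2\kappa)$. Hence the multiple of $\pat0$ and the mass of $\nu_{K,\xi}$ are both $O(1/K)$. Choose one $\xi$ in each class $\{\xi,\check\xi\}$. As $K\to\infty$, the defects of the $\nu_{K,\xi}$ converge to the basis $\pat\xi$ of the finite-dimensional space $\mathcal V_L$. For large $K$ they therefore form a basis, in which the coordinates of $f$ are positive and bounded. This proves (a). The same argument in the quotient of $\mathcal V_M$ by $\pat0$ proves (b).
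\end{proof}

\paragraph{Part $ii)$: making room.} Let $N\subset[-R,R]^d$ with $R$ an integer, and let $n$ be large. Independently of $Y$, mark the sites independently with a small probability. Call a marked site a centre if there is no other marked site within sup-distance $2n$. Centres have an intensity $\theta>0$, which we can make as small as we like. The cubes $w+[-n,n]^d$ around the centres $w$ are disjoint, and we call them \emph{holes}. Let $Y'$ equal $0$ on the holes and $Y$ elsewhere. Its law is invariant under reflection, so $\Delta_{Y'}\in\mathcal V_L$.

Condition on the holes. If $N\cup\{0\}$ meets no hole, the conditional defect is $\Delta_Y\le0$. If it lies inside a hole, the conditional defect is $-m(0)\pat0$; for large $n$, this has probability at least $\theta n^d$. The remaining case has probability $O(\theta n^{d-1})$. Hence, with $C$ independent of $n$ and $\theta$,
\begin{equation}\label{holes}
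\Delta_{Y'}\le C\theta n^{d-1}-m(0)\theta n^d\pat0\qquad\text{on }\Xi_L .
\end{equation}

In the hole with centre $w$, a \emph{slot} is a point $s\in w+7R\ZZ^d$ such that the box $s+[-3R,3R]^d$ lies in the hole. These boxes are disjoint. For large $n$, slots have an intensity $\sigma\ge c_0\theta n^d$, where $c_0>0$ depends only on $R$ and $d$.

Let $\nu$ be a positive measure on clusters, with $|\nu|\le\sigma$ and $\sum_x\nu(x)\max_vx_v<\infty$. Independently at each slot, insert the cluster $x$ with probability $\nu(x)/\sigma$, reflected with probability $1/2$, and insert nothing with the remaining probability. Call the resulting stationary field $X$. A cluster at $s$ changes values and patterns only in $s+[-2R,2R]^d$, and the neighbours of these sites lie in the box of $s$. Summing over the position of the slot relative to the origin, and using \eqref{defect}, we get
\begin{equation}\label{additive}
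\Delta_X=\Delta_{Y'}+\Delta_\nu .
\end{equation}

\paragraph{Part $ii)$: choice of $\nu$.} First let $\nu'=C'\theta n^{d-1}\Sigma_L$. By \eqref{negative} and \eqref{holes}, we can choose $C'$, independent of $n$ and $\theta$, such that $\Delta_{Y'}+\Delta_{\nu'}<0$ on $\Xi_L\setminus\{0\}$. Fix $n$ so large that this function is also negative at $0$, and that $|\nu'|<\sigma/3$. Then fix $\theta$ with $\theta(2n+1)^d<\varepsilon$.

Next, for each $M\ge1$, take the sum of all clusters with entries at most $M$. Add a multiple of $\Sigma_M$ that makes the defect negative on $\Xi_M\setminus\{0\}$, and cancel this defect by Lemma \ref{raise} (b). We obtain a mixture $\nu_M$ that charges all these clusters, and whose defect is $c_M\pat0$ for some real $c_M$. Let $\nu''=\sum_M\varepsilon_M\nu_M$, where the $\varepsilon_M>0$ are so small that
$$|\nu''|<\frac\sigma3,\qquad\sum_x\nu''(x)e^{(\max_vx_v)^2}<\infty,\qquad\sum_M\varepsilon_M|c_M|<\big|(\Delta_{Y'}+\Delta_{\nu'})(0)\big| .$$

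The function $f=-(\Delta_{Y'}+\Delta_{\nu'}+\Delta_{\nu''})$ belongs to $\mathcal V_L$ and is strictly positive on $\Xi_L$. By Lemma \ref{raise} (a), it is the defect of a mixture $\nu'''$ of mass less than $\sigma/3$. For $\nu=\nu'+\nu''+\nu'''$, eq.~\eqref{additive} gives $\Delta_X=0$.

The solution $X$ is regular, by the choice of $\nu''$, and differs from $Y$ only in the holes. Each $X_v$ is a function of $Y_v$ and of i.i.d.\ variables attached to the sites within a bounded distance of $v$. Hence $X$ is finitely dependent if $Y$ is.

\paragraph{Part $iii)$.} Let $p,q,p-q\in N$. Exchanging $p$ and $q$ if necessary, we may assume $p\ne2q$. Put $m(\xi)=2$ if all entries of $\xi$ are at most $1$ and $\xi_q+\xi_{-q}\ge1$, and $m(\xi)=1$ otherwise. This function is symmetric and satisfies \eqref{CL} with $L=1$. Let $Y$ be i.i.d.\ Bernoulli with parameter $1/4$, so that \eqref{sub} holds.

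Let $X$ be a solution, and write $\Lambda_v=m(X_{N(v)})$ and $A=\{X_q=1\}$. Since $q$ is a neighbour of both $0$ and $p$,
$$\E[X_0X_p;A]=\E[\Lambda_0X_p;A]=\E[\Lambda_p+(\Lambda_0-1)X_p;A].$$
The same holds with $0$ and $p$ exchanged, so
$$\E[\Lambda_p+(\Lambda_0-1)X_p;A]=\E[\Lambda_0+(\Lambda_p-1)X_0;A].$$
Both integrands are bounded functions of finitely many sites, so the identity passes to limits in distribution. For $Y$, divide both sides by $\PP(A)$. The sites $p$ and $p\pm q$ differ from $q$, so the left side is at most $1+2/4+1/4$. The right side is at least $2$. Hence $Y$ is not a limit of solutions.\hfill$\square$

\subsection{Proof of Theorem \ref{sublinear}}\label{appthree}

Write $\Lambda_v=m_v(X_{N(v)})$ and $x^{(k)}=x(x-1)\cdots(x-k+1)$, so that $\E[X_v^{(k)}\mid X_{N(v)}]=\Lambda_v^k$. For $p\ge1$, put $B_p=\sup_v\|X_v\|_p$ and $L_p=\sup_v\|\Lambda_v\|_p\le B_p$. The constants $C_i\ge1$ do not depend on $p$, $k$ or $v$.

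\paragraph{Moments.} A $Pois(\lambda)$ variable $Z$ satisfies $\|Z\|_k\le\lambda+k$, by induction from $\E Z^k=\lambda\E(Z+1)^{k-1}$. Hence $B_p\le L_p+2p$. The growth assumption gives $L_{p/\gamma}\le C(1+DB_p)^\gamma$. Starting from $B_1<\infty$, we find that all $B_p$ are finite. Then $B_p\le C(1+DB_p)^\gamma+2p$, so $B_p\le C_1p$.

\paragraph{Part $i)$.} Let $k\ge2$ be an integer and $n=\lceil k\log k\rceil$. Suppose that $\|\Lambda_v\|_k\ge1$, and let $Q$ be the probability with density $X_v^{(k)}/\E\Lambda_v^k$. By Jensen's inequality,
$$\|\Lambda_v\|_k\le\frac{\E\Lambda_v^{k+1}}{\E\Lambda_v^k}=\E_Q\Lambda_v\le C\Big(1+\sum_{u\in N(v)}\E_QX_u\Big)^\gamma .$$
Since $v$ is a neighbour of $u$, we have $\E_QX_u=\E_Q\Lambda_u$. By the Cauchy--Schwarz inequality,
$$\E_Q\Lambda_u\le(\E_Q\Lambda_u^n)^{1/n}\le B_{2k}^{k/n}L_{2n}\le(2C_1k)^{1/\log k}L_{2n}\le C_2L_{2n}.$$
Taking the supremum over $v$, and writing $k'=2\lceil k\log k\rceil$, we get
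$$\log(1+L_k)\le C_3+\gamma\log(1+L_{k'}).$$
Fix $\beta\in(1,1/\gamma)$. For large $k$ we have $k\le k'\le k^\beta$. Iterating $i$ times gives
$$\log(1+L_k)\le\frac{C_3}{1-\gamma}+\gamma^i\log\big(1+C_1k^{\beta^i}\big).$$
The last term tends to zero as $i\to\infty$. Hence $\sup_kL_k<\infty$, which is part $i)$.

\paragraph{Part $ii)$.} Suppose that $m_v$ is strictly increasing, and let $\lambda^*<\infty$ be the essential supremum of $\Lambda_v$. By Bayes' formula,
$$\E[f(X_{N(v)})\mid X_v=k]=\frac{\E[f(X_{N(v)})e^{-\Lambda_v}\Lambda_v^k]}{\E[e^{-\Lambda_v}\Lambda_v^k]}.$$
Thus each pattern $\xi$ with $m_v(\xi)<\lambda^*$ has a conditional probability that tends to zero as $k\to\infty$. The conditional laws of $X_{N(v)}$ are tight, because $\E[X_u\mid X_v=k]=\E[\Lambda_u\mid X_v=k]$ is bounded by part $i)$. Hence $\PP(\Lambda_v=\lambda^*)>0$. Let $\E^*$ denote expectation given this event. By dominated convergence, the ratio above tends to $\E^*f(X_{N(v)})$ for every integrable $f$.

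For $u\in N(v)$ and $j\ge1$, Jensen's inequality gives
$$\E[X_u^{(j)}\mid X_v=k]=\E[\Lambda_u^j\mid X_v=k]\ge\E[X_u\mid X_v=k]^j,$$
and so $\E^*X_u^{(j)}\ge(\E^*X_u)^j$. No two points of the level set $\{m_v=\lambda^*\}$ are comparable in the coordinatewise order. Every such subset of $\NN^{N(v)}$ is finite, by Dickson's lemma. Hence $\E^*X_u^{(j)}=0$ for large $j$, and so $\E^*X_u=0$ for all $u\in N(v)$. It follows that $\lambda^*=m_v(0)$. Strict monotonicity now forces $X_{N(v)}=0$ almost surely. This is impossible, since the intensities at the neighbours are positive.\hfill$\square$

\subsection{Proof of Theorem \ref{linear}}\label{appfour}

Let $X$ be a stationary solution, so that $\rho<1$, and write $\Lambda_v=m(X_{N(v)})$. The Poisson identity used in Theorem \ref{thminar}, together with Lemma \ref{tail}, gives for $k\ge1$
$$T_{k+1}=\E[\Lambda_0;X_0\ge k]\le b(1+\rho)\PP(X_0\ge k)+\rho^2T_k\le\Big(\rho^2+\frac{b(1+\rho)}k\Big)T_k .$$
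Hence $\E z^{X_0}<\infty$ for $0<z<\rho^{-2}$. By \eqref{range}, we can fix such a $z>1$ with
\begin{equation}\label{zbound}
z>\frac{e^{-1-a}}{a}=\max_{x>0}\,xe^{-a(1+x)} .
\end{equation}

Choose $p\in N$ with $a_p=a$, so that $\Lambda_0\ge b+aX_p$ and $\Lambda_p\ge b+aX_0$. Put
$$F_1(x,y)=\E\big[e^{-(1+x)\Lambda_0}(-y)^{X_p}\big],\qquad F_2(x,y)=\E\big[e^{-(1+y)\Lambda_p}(-x)^{X_0}\big].$$
For $0<x,y<1$, both equal $\E[(-x)^{X_0}(-y)^{X_p}]$. On the complex domain where $\mathrm{Re}\,x>-1$ and $|y|<ze^{a(1+\mathrm{Re}\,x)}$, the integrand of $F_1$ is dominated by $z^{X_p}$, so $F_1$ is holomorphic there. The same holds for $F_2$ with $x$ and $y$ exchanged. Thus both are real analytic on
$$\Omega=\big\{(x,y):\ 0<y<ze^{a(1+x)},\ 0<x<ze^{a(1+y)}\big\}.$$
By \eqref{zbound}, $\Omega$ contains the whole positive diagonal. For large $x$ it also contains the segment from $(x,x)$ to $(x,2x)$. By analytic continuation, $F_1(x,2x)=F_2(x,2x)$ for all large $x$.

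The variable $\Lambda_0$ is unbounded and takes finitely many values in any bounded interval. Let $\lambda<\lambda'$ be the two smallest values that it takes with positive probability. Since $X_p\le\Lambda_0/a$, the function $P(y)=\E[(-y)^{X_p};\Lambda_0=\lambda]$ is a non-zero polynomial. For large $x$,
$$\big|F_1(x,2x)-e^{-(1+x)\lambda}P(2x)\big|\le\big(e^{-(1+x)}(2x)^{1/a}\big)^{\lambda'} .$$
Hence $x^{-1}\log|F_1(x,2x)|\to-\lambda$. As $\Lambda_p$ has the same law as $\Lambda_0$, the same argument gives $x^{-1}\log|F_2(x,2x)|\to-2\lambda$. Therefore $\lambda=0$, which contradicts $\lambda\ge b>0$.\hfill$\square$

\end{document}
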